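# Convergence and Failure of Bloch Mode Expansions in Absorbing Dispersive Photonic Crystals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a finite-energy field in an absorbing photonic crystal is the sum of its complex Bloch modes. The setting is the continuous Maxwell system at a Bloch vector outside the reciprocal lattice. The inclusion obeys a nondegenerate Lorentz law, such as any law with one underdamped resonance. For every Lipschitz inclusion, the part of the modal series outside a neighborhood of the surface plasmon frequencies converges unconditionally after grouping. No spectral gap or simplicity is assumed. The full grouped series converges unconditionally for separated balls, and for smooth parallel rods of any shape at a fixed axial wave number. Some restriction on the geometry is necessary. For smooth parallel rods with a boundary curve of nonconstant curvature, the modes of the three-dimensional problem are complete, but every ordering and grouping of the series diverges for a generic field. If a Lipschitz inclusion has an edge, the modes are incomplete, and an infinite-dimensional space of fields has no nonzero modal component.

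## 1. Introduction

Band calculations for absorbing, dispersive photonic crystals produce complex eigenfrequencies and nonorthogonal Bloch modes [1–3]. These data determine the evolution of a field when the field is the sum of its modes. For a matrix discretization, such an expansion follows from the Jordan form, and modal solvers are often justified at this level [4]. In the continuous problem, eigenfrequencies accumulate at infinity, at the poles of the permittivity, and at the surface plasmon frequencies. The spectral theorem does not apply, and convergence must be decided at each of these points.

Earlier results concern the spectrum, the density of the modes, or special regimes. Engström and Torshage [5] proved accumulation, minimality, and completeness for branches of eigenvalues of rational operator functions. Ferraresso and Marletta [6] studied the essential spectrum of lossy Drude–Lorentz systems. Ammari, Millien, and Vanel [7] obtained modal approximations for small strictly convex particles. Expansions for slabs and spheres in a uniform background are reviewed in [8]. Completeness does not imply that the modal series converges, and we know of no earlier convergence or divergence theorem for the crystals considered here.

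Katsnelson, Markus, and Matsaev constructed Riesz bases with parentheses for subordinate perturbations of self-adjoint operators; see [9, 10]. Our contour estimate follows the determinant method of that theory. It allows holomorphic dependence on the spectral parameter and uses a singular value condition in place of subordination. At corners, the static problem has oscillating singular solutions [11] and absolutely continuous spectrum [12]. With absorption, however, essential spectrum alone does not rule out completeness.

Our starting point is the work of Jin and Xie [1]. For a discretized problem with frozen inverse permittivity $\eta$, they bound the condition number of an eigenvalue when a relative gap exceeds $|\operatorname{Im}\eta|/\operatorname{Re}\eta$. At the $j$-th high frequency of a three-dimensional Lorentz crystal, this ratio and the mean relative gap both have order $1/j$. The problem is therefore critical, and the gap condition cannot be expected for all modes. We keep two features of their analysis: the preconditioned operator is affine in one Hermitian operator, and an identity for imaginary parts restricts the eigenvalues.

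We prove three results for Lorentz laws satisfying (2.2) and Bloch vectors outside the reciprocal lattice.

- **Convergence (Theorem 4.5).** For every Lipschitz inclusion, the modes away from the surface plasmon frequencies give an unconditionally convergent grouped expansion, with a two-sided energy estimate. The plasmon modes can be included for separated balls, and for smooth parallel rods at a fixed axial wave number.
- **Divergence (Theorem 5.3).** For smooth parallel rods with a boundary curve of nonconstant curvature, the three-dimensional modes are complete. Yet no ordering or grouping makes the series converge for all fields. Elliptic rods are an example.
- **Incompleteness (Theorem 5.5).** For a Lipschitz inclusion with an edge, the closed span of the modes has infinite codimension and misses a plane wave. This covers the continuous SC_CURV/SiC example of [1].

Section 2 reduces the problem to the solenoidal space. Section 3 decomposes that space near each accumulation point. Section 4 proves convergence, Section 5 proves the two failure results, and Section 6 concludes.

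## 2. Operator Formulation

### 2.1. Model Problem

All fields are quasi-periodic with respect to a lattice in $\mathbb R^3$, with a real Bloch vector $\mathbf k$ outside the reciprocal lattice. Norms are taken over one cell. The material region $\Omega_1$ and its exterior $\Omega_0$ are nonempty periodic open sets with a common Lipschitz boundary $\Sigma$. The indicator of $\Omega_1$ is $\chi$, and smooth means $C^\infty$.

The permittivity equals one in $\Omega_0$. In $\Omega_1$ it equals
$$
\varepsilon(\omega)=\varepsilon_\infty+\sum_{j=1}^m\frac{\sigma_j^2}{\omega_j^2-\omega^2+i\gamma_j\omega},\qquad \varepsilon_\infty,\sigma_j,\omega_j,\gamma_j>0. \tag{2.1}
$$
We assume throughout that
$$
\text{for each } a\in[-\infty,0],\ \ \varepsilon(\omega)=a\ \text{ has $2m$ distinct solutions, none in } i\mathbb R. \tag{2.2}
$$
For $m=1$, the solutions are $i\gamma_1/2\pm(\omega_1^2-\gamma_1^2/4+\sigma_1^2/(\varepsilon_\infty-a))^{1/2}$, so (2.2) means $\gamma_1<2\omega_1$. By perturbation from the lossless law, it also holds for distinct $\omega_j$ and small $\gamma_j$.

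We set $\eta=1/\varepsilon$ and $\zeta=1/(1-\eta)$. The values $\varepsilon=0,-1,\infty$ correspond to $\zeta=0,\frac12,1$. By (2.2), $\zeta^{-1}([0,1])$ consists of $2m$ disjoint arcs, and $\zeta$ is biholomorphic near each arc. No arc meets the real axis, so $\operatorname{Im}\omega^2\neq0$ on the arcs. The map $\omega\mapsto-\bar\omega$ permutes them.

The time-dependent system is
$$
\begin{gathered}
\partial_tD=\operatorname{curl}H,\qquad \partial_tH=-\operatorname{curl}E,\qquad D=\varepsilon_bE+\sum_j\sigma_j\omega_j^{-1}p_j,\\
\partial_tp_j=\omega_jq_j,\qquad \partial_tq_j=-\omega_jp_j-\gamma_jq_j+\sigma_j\chi E,
\end{gathered}\tag{2.3}
$$
where $\varepsilon_b=1+(\varepsilon_\infty-1)\chi$. The material variables $X=(p_j,q_j)_j$ vanish outside $\Omega_1$.

Let $\mathcal V$ be the space of divergence-free $L^2$ fields. The energy space $\mathcal H$ consists of the states $U=(D,H,X)$ with $D,H\in\mathcal V$, under the norm
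$$
\|U\|^2=\int\left(\varepsilon_b|E|^2+|H|^2+|X|^2\right).
$$
System (2.3) reads $\partial_tU=i\mathcal AU$, where
$$
\mathcal AU=(-i\operatorname{curl}H,\ i\operatorname{curl}E,\ \mathbf MX+\mathbf b\chi D),\qquad E=\varepsilon_b^{-1}D+\mathbf c^\top X, \tag{2.4}
$$
on the maximal domain. The matrix $\mathbf M$ and the vectors $\mathbf b,\mathbf c\neq0$ are constant and have size $2m$. Substitution of time-harmonic fields shows that the eigenvalues of $\mathbf M$ are the zeros of $\varepsilon$, and that
$$
\eta(\omega)=\varepsilon_\infty^{-1}-\mathbf c^\top(\mathbf M-\omega)^{-1}\mathbf b .
$$

We write $\mathcal A=\mathcal A_0+i\mathcal D$, where $\mathcal D\geq0$ multiplies $q_j$ by $\gamma_j$ and annihilates the other components. Without the divergence constraints, $\mathcal A_0$ is a bounded symmetric perturbation of the Maxwell operator with permittivity $\varepsilon_b$. The space $\mathcal H$ is the orthogonal complement of its static fields. Hence $\mathcal A_0$ is self-adjoint on $\mathcal H$, and $e^{it\mathcal A}$ is contractive for $t\geq0$. If $\mathcal J$ changes the signs of $H$ and all $q_j$, then
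$$
\mathcal J\mathcal A_0\mathcal J=-\mathcal A_0,\qquad \mathcal J\mathcal D=\mathcal D\mathcal J=-\mathcal D,\qquad \mathcal A^*=-\mathcal J\mathcal A\mathcal J. \tag{2.5}
$$

By *parallel rods* we mean that $\Omega_1$ is invariant in $x_3$, with one lattice vector along that axis and two perpendicular to it. In this case $\mathcal H=\bigoplus_\ell\mathcal H_\ell$, where fields in $\mathcal H_\ell$ depend on $x_3$ through $e^{i\ell x_3}$. The axial wave number $\ell$ runs through an arithmetic progression. The restriction of $\mathcal A$ to one $\mathcal H_\ell$ is called the *planar problem*. The arguments below apply to it as well, with functions on $\Sigma$ identified with functions on the boundary of the cross-section.

The letter $c$ denotes positive constants. The singular value $s_j(A)$ is the distance from $A$ to the operators of rank less than $j$.

### 2.2. Reduction to the Solenoidal Space

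Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The curl has a compact self-adjoint inverse on $\mathcal V$. On this space we define
$$
G=\operatorname{curl}^{-2}>0,\qquad C=\Pi\chi\Pi,\qquad T(\omega)=I+(\eta(\omega)-1)C-\omega^2G. \tag{2.6}
$$
The first two terms of $T$ are the continuous counterpart of the preconditioned matrix in [1]. The next lemma expresses $R(\omega)=(\mathcal A-\omega)^{-1}$ through $T$.

**Lemma 2.1.** *Suppose that $\varepsilon(\omega)\neq0$, and set*
$$
\begin{aligned}
L(\omega)D&=\left(D,\ i\omega\operatorname{curl}^{-1}D,\ -(\mathbf M-\omega)^{-1}\mathbf b\chi D\right),\\
N(\omega)f&=\omega Gf_D-i\operatorname{curl}^{-1}f_H-\Pi\mathbf c^\top(\mathbf M-\omega)^{-1}f_X .
\end{aligned}
$$
*Then $\ker(\mathcal A-\omega)=L(\omega)\ker T(\omega)$. If $T(\omega)$ is invertible, then*
$$
R(\omega)f=\left(0,\ i\operatorname{curl}^{-1}f_D,\ (\mathbf M-\omega)^{-1}f_X\right)+L(\omega)T(\omega)^{-1}N(\omega)f. \tag{2.7}
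$$

*Proof.* The first and third components of $(\mathcal A-\omega)U=f$ determine $H$ and $X$ from $D$. The second is $\Pi E=-i\operatorname{curl}^{-1}(\omega H+f_H)$. Substitution turns it into $TD=Nf$. ∎

Absorption restricts the position of the eigenvalues relative to the arcs.

**Lemma 2.2.** *If $\zeta(\omega)\in(0,1]$, then $T(\omega)$, $\mathcal A-\omega$, and $(\mathcal A-\omega)^*$ are injective. If $\operatorname{Im}\zeta(\omega)<0<\operatorname{Im}\omega^2$, then*
$$
\|T(\omega)^{-1}\|\leq1+\frac{|\zeta|}{|\operatorname{Im}\zeta|}+\frac{|\omega|^2}{\operatorname{Im}\omega^2}. \tag{2.8}
$$

*Proof.* For a unit vector $D$, the number $\tau=\langle TD,D\rangle$ satisfies
$$
\operatorname{Im}\tau=\operatorname{Im}\eta\,\langle CD,D\rangle-\operatorname{Im}\omega^2\,\langle GD,D\rangle .
$$
In the first case $\eta$ is real, so $\operatorname{Im}\tau\neq0$. Lemma 2.1 and (2.5) give the other two injectivity statements.

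In the second case both terms are nonpositive, so each has modulus at most $|\tau|$. We insert this into
$$
1\leq|\tau|+|\eta-1|\langle CD,D\rangle+|\omega|^2\langle GD,D\rangle
$$
and use $\eta-1=-1/\zeta$. The resulting lower bound on the numerical range proves (2.8). ∎

## 3. Space Decomposition

### 3.1. Lipschitz Interfaces

On the space $\mathcal V^\perp$ of gradients we define $C'=(I-\Pi)\chi$ and $W=\Pi\chi$. Since $\chi$ and $\Pi$ are projections,
$$
WW^*=C-C^2,\qquad W^*W=C'-C'^2,\qquad CW=W(I-C'). \tag{3.1}
$$
We call $\mathcal P=\zeta^{-1}\left(\sigma_{\rm ess}(C)\setminus\{0,1\}\right)$ the *plasmon set*.

**Proposition 3.1.** *There is $\delta>0$ with $\sigma(C)\subset\{0,1\}\cup[\delta,1-\delta]$. The resolvent $R$ is meromorphic outside $\mathcal P$ and the poles of $\varepsilon$. Every eigenvalue of $\mathcal A$ is a pole of $R$, and its multiplicity is finite unless it is a zero of $\varepsilon$.*

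*Proof.* By the extension theorem and Rellich's theorem, multiplication by $\chi$ or $1-\chi$ has closed range on $\mathcal V^\perp$. Hence $0$ and $1$ are isolated in $\sigma(C')$. The polar decomposition of $W$ and (3.1) transfer this property to $C$.

We have $T=\zeta^{-1}(\zeta-C)-\omega^2G$, and $T(0)$ is invertible. The analytic Fredholm theorem therefore applies on the connected set where $\zeta\notin\sigma_{\rm ess}(C)\cup\{0,1\}$. It also applies at a zero of $\varepsilon$, because $\zeta(\zeta-C)^{-1}$ is holomorphic there and
$$
T^{-1}=\left(I-\omega^2\zeta(\zeta-C)^{-1}G\right)^{-1}\zeta(\zeta-C)^{-1}.
$$
Lemmas 2.1 and 2.2 complete the proof. ∎

Let $P_\omega$ be the Riesz projection of an eigenvalue $\omega$. The *modes* are the vectors in the ranges of these projections, so associated vectors are included. A *grouping* of a set of eigenvalues is an ordered partition into finite sets $\mathcal I_1,\mathcal I_2,\ldots$. The corresponding *modal series* of $U$ is
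$$
\sum_{n\geq1}P_{\mathcal I_n}U,\qquad P_{\mathcal I}=\sum_{\omega\in\mathcal I}P_\omega. \tag{3.2}
$$

The following estimate will control the poles of $\varepsilon$.

**Lemma 3.2.** *Let $G_{ij}$ be the blocks of $G$ with respect to $\ker(I-C)$ and its orthogonal complement. Then $G_{21}=SG_{11}^{1/2}$ for an operator $S$ with $s_j(S)=O(j^{-1/2})$.*

*Proof.* A field $d\in\ker(I-C)$ vanishes in $\Omega_0$. Thus $w=Gd$ is harmonic there, and
$$
\|\nabla w\|=\|G_{11}^{1/2}d\|,\qquad \delta\|G_{21}d\|^2\leq\langle(I-C)w,w\rangle=\|w\|_{L^2(\Omega_0)}^2 .
$$
It suffices to find, for small $h$, a set of $O(h^{-2})$ linear conditions that imply $\|w\|_{L^2(\Omega_0)}\leq ch\|\nabla w\|$.

We cover the $h$-neighborhood of $\Sigma$ by $O(h^{-2})$ balls of radius $h$ with bounded overlap. We require $w$ to have mean zero on each ball and apply the Poincaré inequality.

For $n\geq0$, we cover the points of $\Omega_0$ at distance between $2^nh$ and $2^{n+1}h$ from $\Sigma$ by $O(4^{-n}h^{-2})$ balls $b$ of radius $2^{n-2}h$. The doubled balls $2b$ lie in $\Omega_0$ and have bounded overlap. We require the Taylor polynomial of degree $n$ of $w$ to vanish at each center. The orthogonality of homogeneous harmonic polynomials and the Poincaré inequality give
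$$
\|w\|_{L^2(b)}\leq2^{-n}\|w\|_{L^2(2b)}\leq ch\|\nabla w\|_{L^2(2b)} .
$$
The total number of conditions is at most $ch^{-2}\sum_n(n+1)^34^{-n}$. The planar problem inherits the estimate by restriction. ∎

### 3.2. Smooth Interfaces

For smooth $\Sigma$, the nontrivial part of $C$ is a symmetrized Neumann–Poincaré operator [13, 14]. We need this description together with the corresponding blocks of $G$.

**Proposition 3.3.** *Let $\Sigma$ be smooth. There is an isometry $\mathcal U:L^2(\Sigma)\to\mathcal V$ whose range reduces $C$, and $\sigma(C)\subset\{0,1\}$ on the complement of that range. The operators*
$$
K=\mathcal U^*\left(C-\tfrac12\right)\mathcal U,\qquad B=\mathcal U^*G\,\mathcal U,\qquad \mathcal U^*G^2\mathcal U
$$
*are classical pseudodifferential operators of orders $-1,-2,-4$. The principal symbol of $B$ is $\frac12|\xi|^{-2}$. Moreover:*

*(a) If $\Omega_1$ consists of balls with disjoint closures, then $K-\frac14\Lambda^{-1}$ is smoothing, where $\Lambda=l+\frac12$ on spherical harmonics of degree $l$.*

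*(b) In the planar problem, $K$ has order $-3$ and principal symbol $\frac14\ell^2\kappa|\xi|^{-3}$, where $\kappa$ is the curvature of the boundary of the cross-section.*

*Proof.* Let $S_j\phi$ be the trace on $\Sigma$ of $(-\Delta)^{-j}(\phi\,\delta_\Sigma)$. It is a classical pseudodifferential operator of order $1-2j$ [15, Chapter 7]. The principal symbols of $S_1$ and $S_2$ are $\frac12|\xi|^{-1}$ and $\frac14|\xi|^{-3}$, and $S_1$ is positive. The map
$$
\mathcal U_0\phi=\nabla(-\Delta)^{-1}\left((S_1^{-1/2}\phi)\,\delta_\Sigma\right)
$$
is an isometry into $\mathcal V^\perp$. The complement of its range consists of gradients of functions vanishing on $\Sigma$. This complement is invariant under $\chi$ and lies in $\ker W$.

The jump relation gives $\mathcal U_0^*C'\mathcal U_0=\frac12-K_0$ with $K_0=-S_1^{1/2}K'S_1^{-1/2}$. Here the kernel of $K'$ is the derivative of the Green function along the outer normal $\nu(x)$, and $K'$ has order $-1$. By (3.1), $V=W\mathcal U_0$ satisfies
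$$
VV^*=C-C^2,\qquad V^*V=\tfrac14-K_0^2,\qquad CV=V\left(\tfrac12+K_0\right).
$$
With $\mathcal T=\nu\times\nabla_\Sigma S_1^{1/2}$, we have $\operatorname{curl}V\phi=-(\mathcal T\phi)\delta_\Sigma$. Hence $V^*G^jV=\mathcal T^*S_{j+1}\mathcal T$ has order $-2j$. For $j=1$ its principal symbol is $\frac18|\xi|^{-2}$.

We set $\mathcal U=V(\frac14-K_0^2)^{-1/2}$ on $(\ker V)^\perp$. The space $\ker V$ is finite-dimensional and consists of smooth functions. We map it isometrically to smooth solenoidal fields supported in $\Omega_0$. The general assertions follow, and $K-K_0$ is smoothing.

The quasi-periodic Green function differs locally from the free one by a smooth function. On a sphere, the free operator $K'$ has eigenvalues $-1/(4l+2)$, which proves (a).

In the planar problem, the singular part of the Green function is $-\frac1{2\pi}I_0(\ell|x-y|)\log|x-y|$, where $I_0$ is the modified Bessel function. If $t$ is the difference of arclengths, then $\nu(x)\cdot(x-y)=\frac12\kappa t^2+O(t^3)$. Up to a smooth function, the kernel of $K'$ is therefore $\log|t|$ times a smooth function equal to $-\frac1{8\pi}\ell^2\kappa t^2+O(t^3)$. Away from $\xi=0$, the Fourier transform of $t^2\log|t|$ is $2\pi|\xi|^{-3}$. This proves (b). ∎

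In particular, $\mathcal P=\{\omega:\varepsilon(\omega)=-1\}$ for a smooth interface.

### 3.3. Local Reduction

Let $\omega_*$ be a pole of $\varepsilon$ or, for smooth $\Sigma$, a point of $\mathcal P$. At a pole, $\mathcal U$ denotes the inclusion of $\ker(I-C)$. At a point of $\mathcal P$, it is the isometry of Proposition 3.3. Subscripts $1$ and $2$ refer to the range of $\mathcal U$ and its complement.

We put $\beta=\omega^2\zeta$ and use the local coordinate $z=(\zeta-\zeta(\omega_*))/\beta$. Then $-\omega^{-2}T=G+\beta^{-1}(C-\zeta)$. At $\omega_*$, its $(2,2)$ block is Fredholm of index zero, and it is injective by the argument of Lemma 2.2. The Schur complement is
$$
F(z)=B-z+\beta^{-1}K+G_{12}M_2(z)G_{21},\qquad M_2=\left(\beta^{-1}(\zeta-C_{22})-G_{22}\right)^{-1}. \tag{3.3}
$$
Here $B=G_{11}$, and $K=0$ at a pole. The operator $F(0)$ is injective by Lemma 2.2. At a point of $\mathcal P$, Proposition 3.3 shows that $G_{21}$ is bounded on $H^{-2}(\Sigma)$. Block inversion and (2.7) give
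$$
R(\omega)=R_1(z)+L_1(z)F(z)^{-1}N_1(z), \tag{3.4}
$$
with $R_1,L_1,N_1$ holomorphic at zero. The operators $L_1-L\mathcal U$ and $N_1+\omega^{-2}\mathcal U^*N$ are compact.

At infinity we work with $\mathcal A^{-1}$. The elimination in Lemma 2.1 at $\omega=0$ shows that $\mathcal A$ and $\mathcal A_0$ are invertible. By (2.5), $\mathcal D\mathcal A_0^{-1}\mathcal D=0$, so
$$
\mathcal A^{-1}=\mathcal A_0^{-1}-iY^*Y,\qquad Y=\mathcal D^{1/2}\mathcal A_0^{-1}.
$$
For a large $t_0$, we split $\mathcal H$ into the spectral subspace $\{|\mathcal A_0|>t_0\}$ and its complement. We write $\mathcal A_0^{-1}=B\oplus B_2$ and $Y=(Y_1,Y_2)$. The Schur complement of $\mathcal A^{-1}-z$ is
$$
F(z)=B-z+Y_1^*M(z)Y_1,\qquad M(z)=\left(i+Y_2(B_2-z)^{-1}Y_2^*\right)^{-1}. \tag{3.5}
$$
The function $M$ is holomorphic at zero because $Y_2B_2^{-1}Y_2^*$ is self-adjoint. Thus $(\mathcal A^{-1}-z)^{-1}$ also has a representation of the form (3.4).

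## 4. Convergence of the Modal Series

### 4.1. A Contour Estimate without Spectral Gaps

We call an operator function $F$ *admissible* if it is invertible on circles $|z|=r_n\to0$ and
$$
\left\|\oint_{|z|=r_n}z^jF(z)^{-1}\,dz\right\|\leq c\,r_n^j\qquad\text{for all } n \text{ and all } j\geq0. \tag{4.1}
$$
In this subsection, $B$ is compact, self-adjoint, and injective, $Y$ is bounded, and $M$ is holomorphic at zero. We set
$$
F(z)=B-z+Y^*M(z)Y,\qquad A(z)=Y(B-z)^{-1}Y^*.
$$

**Lemma 4.1.** *Suppose that circles $|z|=r_n\to0$ avoid $\sigma(B)$ and that, uniformly on these circles,*
$$
\|(I+MA)^{-1}\|\leq c,\qquad \oint\|Y(B-z)^{-1}u\|^2\,|dz|\leq c\|u\|^2. \tag{4.2}
$$
*Then $F$ is admissible.*

*Proof.* We have
$$
F^{-1}=(B-z)^{-1}-(B-z)^{-1}Y^*(I+MA)^{-1}MY(B-z)^{-1}.
$$
The first term satisfies (4.1) by the spectral theorem. The second satisfies it by (4.2) and the Cauchy–Schwarz inequality. ∎

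We select the circles by a variant of Hall's lemma [16, Chapter 12].

**Lemma 4.2.** *Let $p\geq0$ be superharmonic in $\{\frac14<|z|<4,\ \operatorname{Im}z>0\}$. The radii $\rho\in(\frac12,2)$ with $\sup_{|z|=\rho}p>t$ form a set of measure at most $c\,p(i)/t$.*

*Proof.* The map $w=\log z$ takes the domain to a rectangle with center $w_0=i\pi/2$. Any compact set of exceptional values of $\log\rho$ is covered by the nonoverlapping projections of finitely many horizontal segments in the open set $\{p>t\}$. Let $\mu$ be length measure on these segments, and let $g$ be the Green function of the rectangle. We set
$$
v(w)=\int g(w,w')\,\frac{d\mu(w')}{y'},
$$
where $y'$ is the distance from $w'$ to the nearer horizontal side.

Let $y$ be the distance from $w$ to that side, and let $x=\operatorname{Re}(w-w')$. Comparison with a half-plane gives $g\leq\frac12\log(1+4yy'/|w-w'|^2)$. Separating the cases $|y'-y|\geq y/2$ and $|y'-y|<y/2$, we obtain
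$$
\frac{g(w,w')}{y'}\leq\frac{2y}{x^2+y^2/4}+\frac1y\log\left(1+\frac{6y^2}{x^2}\right).
$$
The integral of the right side over $x\in\mathbb R$ is an absolute constant, so $v\leq c$. The minimum principle off the segments gives $tv\leq cp$. Finally, Hopf's lemma bounds $g(w_0,w')/y'$ from below for $|\operatorname{Re}w'|\leq\log2$. The mass of $\mu$ is therefore at most $cv(w_0)\leq c\,p(w_0)/t$. ∎

The next proposition is the main estimate of this section.

**Proposition 4.3.** *Suppose that $s_j(B)=O(j^{-a})$ for some $a>0$, and that $Y=S|B|^{1/2}$ with $s_j(S)=O(j^{-1/2})$. If $\operatorname{sgn}B+S^*M(0)S$ is injective, then $F$ is admissible. The injectivity holds whenever $\operatorname{Im}M(0)$ is definite.*

*Proof.* For the last assertion, the imaginary part of the quadratic form shows that a null vector $u$ has $Su=0$, and hence $u=0$. We verify (4.2) in three steps.

*Choice of scale.* Let $B\phi_j=t_j\phi_j$ be an orthonormal eigenbasis, and put $\mu_j=\|S\phi_j\|^2$. Ky Fan's inequality gives, for small $r$,
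$$
\sum_{|t_j|\geq r}\mu_j\leq\sum_{j\leq cr^{-1/a}}s_j(S)^2\leq c\log\frac1r .
$$
Consequently, along a sequence $r\to0$, the *near* indices defined by $r/8\leq|t_j|<8r$ satisfy $\sum_{\rm near}\mu_j\leq c$. We split $A=A_{\rm n}+A_{\rm f}$ into the near indices and the rest.

For $r/4\leq|z|\leq4r$, we have $A_{\rm f}=Sg(B)S^*$, where $|g|\leq2$ and $g(t)\to\operatorname{sgn}t$ as $r\to0$. Since $S$ is compact, $I+MA_{\rm f}$ converges in norm to $I+M(0)S(\operatorname{sgn}B)S^*$, uniformly on this annulus. The limit is invertible by hypothesis and the Fredholm alternative. Hence
$$
I+MA=(I+MA_{\rm f})(I+M_0A_{\rm n}),
$$
where $M_0$ is holomorphic and uniformly bounded on the annulus. We now divide $B$ and $z$ by $r$. This changes neither $A$ nor the integral in (4.2).

*The inverse.* For $\operatorname{Im}z>0$, we have $\operatorname{Im}A_{\rm n}\geq0$ and hence $\|(I-iA_{\rm n})^{-1}\|\leq1$. The finite-rank operator $Z=A_{\rm n}(I-iA_{\rm n})^{-1}$ satisfies
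$$
\operatorname{Im}Z=\left((I-iA_{\rm n})^{-1}\right)^*\left(\operatorname{Im}A_{\rm n}+A_{\rm n}^*A_{\rm n}\right)(I-iA_{\rm n})^{-1}\geq Z^*Z.
$$
Thus $\|Z\|_{\rm HS}^2$ has the harmonic majorant $\operatorname{Im}\operatorname{tr}Z$. With $Z'=(M_0+i)Z$, we have $I+M_0A_{\rm n}=(I+Z')(I-iA_{\rm n})$.

Let $\Delta=\det_2(I+Z')$ be the regularized determinant. Carleman's inequalities [17, Section XI.6] state that
$$
|\Delta|\leq e^{\|Z'\|_{\rm HS}^2/2},\qquad |\Delta|\,\|(I+Z')^{-1}\|\leq e^{(1+\|Z'\|_{\rm HS}^2)/2}.
$$
For a suitable $c$, the function $p=\frac12+c\operatorname{Im}\operatorname{tr}Z-\log|\Delta|$ is therefore nonnegative and superharmonic, and it bounds $\log\|(I+M_0A_{\rm n})^{-1}\|$.

At $z=i$, the trace norm of $A_{\rm n}$ is at most $\sum_{\rm near}\mu_j\leq c$. Its operator norm tends to zero because $S$ is compact. For small $r$ we thus have $\|Z'(i)\|\leq\frac12$ and $-\log|\Delta(i)|\leq\|Z'(i)\|_{\rm HS}^2$, so $p(i)\leq c$.

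The lower half-annulus is treated with $-i$ in place of $i$. Lemma 4.2 now gives the first bound in (4.2) for all radii $\rho\in(\frac12,2)$ outside a set of measure $\frac12$. If $\pm\rho\notin\sigma(B)$, the bound extends to the two real points by continuity.

*The integral.* Put $\delta_j=\big||t_j|-\rho\big|$. By the Hardy–Littlewood weak type inequality, after we discard another set of radii of measure $\frac12$,
$$
\sum_{\text{near},\ \delta_j\leq t}\mu_j\leq ct\qquad\text{for all } t>0.
$$
Let $y$ be the distance along the circle from $z$ to the real axis, so that $\delta_j+y\leq c|t_j-z|$. For $u=\sum u_j\phi_j$, the near part of $Y(B-z)^{-1}u$ has squared norm at most
$$
c\left(\sum\frac{\mu_j^{1/2}|u_j|}{\delta_j+y}\right)^2
\leq c\sum\frac{\mu_j\delta_j^{-1/2}}{\delta_j+y}\sum\frac{\delta_j^{1/2}|u_j|^2}{\delta_j+y}
\leq c\sum\frac{y^{-1/2}\delta_j^{1/2}}{\delta_j+y}|u_j|^2 .
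$$
Each coefficient in the last sum has integral $\pi$ over $y>0$. For the other indices, $|t_j|^{1/2}/|t_j-z|\leq c$. Both bounds in (4.2) therefore hold on a set of radii of positive measure. ∎

### 4.2. Estimates at the Accumulation Points

We now apply these criteria to the reductions of Section 3.3.

**Proposition 4.4.** *For every Lipschitz interface, $F$ is admissible at infinity and at each pole of $\varepsilon$. It is also admissible at each point of $\mathcal P$ in the planar problem with a smooth interface, and for balls with disjoint closures.*

*Proof.* *Infinity.* By the min–max principle, the Maxwell operator with permittivity $\varepsilon_b$ has $O(t^3)$ eigenvalues with $0<|\omega|\leq t$. A bounded self-adjoint perturbation preserves this bound on $t_0<|\omega|\leq t$ when $t_0$ exceeds its norm. Thus $s_j(B)=O(j^{-1/3})$ in (3.5). The operator $\mathcal D^{1/2}\mathcal A_0$ is bounded by (2.4), so
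$$
Y_1=S|B|^{1/2},\qquad S=(\mathcal D^{1/2}\mathcal A_0)|B|^{3/2},\qquad s_j(S)=O(j^{-1/2}).
$$
Since $\operatorname{Im}(M(0)^{-1})=I$, Proposition 4.3 applies.

*Poles.* Lemma 3.2 provides the factorization of $Y=G_{21}$, and $s_j(B)=O(j^{-2/3})$. The operator $\operatorname{Im}(M_2(0)^{-1})=\operatorname{Im}(\omega_*^{-2})(I-C_{22})$ is definite. Proposition 4.3 applies again.

*Plasmons in the planar problem.* The operator $B$ is positive and elliptic of order $-2$, while $K$ has order $-3$. Hence (3.3) can be written as
$$
F=B-z+B^{3/4}M(z)B^{3/4}=B-z+B\widetilde M(z)B^{1/2},
$$
with bounded holomorphic $M$ and $\widetilde M$. On a curve, $S=B^{1/4}$ satisfies $s_j(S)=O(j^{-1/2})$. The operator $I+S^*M(0)S=I+B^{1/2}\widetilde M(0)$ is injective because $I+\widetilde M(0)B^{1/2}=B^{-1}F(0)$ is. Proposition 4.3 gives the assertion.

*Plasmons for balls.* Here we take $z=\zeta-\frac12$ and replace $F$ by $\beta F$, which preserves the form (3.4). Proposition 3.3 gives
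$$
F=\tfrac14\Lambda^{-1}-z+\Lambda^{-1}M(z)\Lambda^{-1},\qquad M(0)=\mu+\text{compact},
$$
where $\mu=\frac12\beta(\omega_*)\varrho^2$ on a sphere of radius $\varrho$. We use Lemma 4.1 with $B=\frac14\Lambda^{-1}$ and $Y=\Lambda^{-1}$. For $z=1/(4\lambda)$, we have $A=4\Lambda^{-1}+4(\lambda-\Lambda)^{-1}$.

We choose $\theta$ so that, for large integers $n$, the circles $|\lambda|=n+\theta$ keep a fixed distance from the spectra of $\Lambda$ and $\Lambda-4\mu$. This excludes only finitely many $\theta$ modulo one. On these circles, $(\lambda-\Lambda)^{-1}$ is bounded, and its products with a fixed compact operator tend to zero. Hence
$$
I+MA=\left(I+4M(0)\Lambda^{-1}\right)\left(I+4\mu(\lambda-\Lambda)^{-1}\right)+o(1).
$$
The first factor is the injective operator $4\Lambda F(0)$, so it is invertible. The second has the bounded inverse $I-4\mu(\lambda-\Lambda+4\mu)^{-1}$.

Finally, $Y$ commutes with $B$. On the eigenspace $\Lambda=a$, the integral in (4.2) equals $8\pi|\lambda|\,\|u\|^2/\big||\lambda|^2-a^2\big|$, which is at most $c\|u\|^2$. ∎

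### 4.3. The Expansion Theorem

The local estimates combine into the following theorem.

**Theorem 4.5.** *Assume (2.2), and let $\mathbf k$ lie outside the reciprocal lattice.*

*(a) Let $\Sigma$ be Lipschitz. Let $\mathcal O$ be a bounded neighborhood of $\mathcal P$ with smooth boundary in the resolvent set, and let $P_{\mathcal O}$ be its Riesz projection. The eigenvalues outside $\mathcal O$ have a grouping such that every $U\in\mathcal H$ satisfies*
$$
U=P_{\mathcal O}U+\sum_nP_{\mathcal I_n}U,\qquad c^{-1}\|U\|^2\leq\|P_{\mathcal O}U\|^2+\sum_n\|P_{\mathcal I_n}U\|^2\leq c\|U\|^2. \tag{4.3}
$$
*The series converges unconditionally in the energy norm.*

*(b) The same conclusion holds with $\mathcal O=\emptyset$ if $\Omega_1$ consists of balls with disjoint closures. It also holds with $\mathcal O=\emptyset$ on each fixed $\mathcal H_\ell$ for parallel rods with a smooth interface.*

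*Proof.* We consider infinity, the poles of $\varepsilon$ outside $\overline{\mathcal O}$, and in case (b) the points of $\mathcal P$. At a finite point $\omega_*$, let $Q_n$ be the Riesz projection of $|z|<r_n$. We insert (3.4) into the Riesz integral and expand the holomorphic factors in power series. Then (4.1) gives
$$
\|Q_n\|\leq c,\qquad\|(\mathcal A-\omega_*)Q_n\|\leq cr_n .
$$
By Lemma 2.2, $\mathcal A-\omega_*$ and its adjoint have dense ranges. Hence $Q_n\to0$ and $Q_n^*\to0$ strongly. At infinity, the same argument applies with $\mathcal A^{-1}$ in place of $\mathcal A-\omega_*$.

Now let $Q_n$ denote the sum of these projections over all the points. For large $n$, Proposition 3.1 shows that $I-P_{\mathcal O}-Q_n$ is a finite sum of projections $P_\omega$, and that $Q_n-Q_{n+1}$ has finite rank. This proves convergence.

To make it unconditional, we use the blocking idea of Johnson and Zippin [18]. We choose $n_1<n_2<\cdots$ inductively so that $P_j=Q_{n_j}-Q_{n_{j+1}}$ satisfies
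$$
\|Q_{n_j}P_k^*\|+\|Q_{n_j}^*P_k\|\leq4^{-j},\qquad k\leq j-2.
$$
This is possible because each such $P_k$ has finite rank and is fixed before $n_j$. It follows that $\|P_jP_k^*\|+\|P_j^*P_k\|\leq c4^{-j}$.

By the Cotlar–Stein lemma, all finite sums $\sum\pm P_j$ are uniformly bounded. This remains true after we add $P_{\mathcal O}$ and $I-P_{\mathcal O}-Q_{n_1}$ to the family. Averaging over the signs gives the upper bound in (4.3). The identity $(\sum\pm P_j)^2=\sum P_j$ then gives the lower bound. ∎

The neighborhood $\mathcal O$ in (a) may be arbitrarily small. Since $e^{it\mathcal A}$ is contractive and commutes with the projections, the expansion of a solution of (2.3) converges uniformly for $t\geq0$.

## 5. Failure of the Modal Series

### 5.1. Divergence for Smooth Rods

We consider smooth parallel rods for which $\kappa$ is nonconstant on at least one boundary curve. Theorem 4.5 applies on each $\mathcal H_\ell$, but we show that its constants cannot be uniform in $\ell$. Quasimodes are a known way to exclude bases of eigenvectors [19]. To exclude arbitrary groupings, we also need a gap in the singular values of the resolvent.

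We fix $\omega_*\in\mathcal P$ and $\ell\neq0$. Let $D_s=-i\,d/ds$ in arclength, and let $\Pi_\pm$ project onto its nonnegative and negative frequencies. In this subsection, $\Lambda$ is $|D_s|$ plus the projection onto its kernel. The operator $B-\frac12\Lambda^{-2}$ is self-adjoint of order $-3$, so its principal symbol is real. Proposition 3.3 and (3.3) therefore give
$$
2F(z)=\Lambda^{-2}-2z+\Lambda^{-2}\Xi(z)\Lambda^{-1},\qquad \Xi(0)=-2(V_+\Pi_++V_-\Pi_-)+\text{compact}. \tag{5.1}
$$
Here $\Xi$ is holomorphic, and $V_\pm$ are smooth functions with
$$
\operatorname{Im}V_\pm=b\ell^2\kappa,\qquad b=-\tfrac14\operatorname{Im}\left(1/\beta(\omega_*)\right)\neq0.
$$

By Sard's theorem, $\kappa$ attains a regular value $\kappa_0\neq0$ that differs from its mean on every boundary curve. Let $2d\geq2$ be the number of points where $\kappa=\kappa_0$. We approach $\omega_*$ along the curve
$$
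2z=\lambda^{-2},\qquad\lambda=x+ib\ell^2\kappa_0,\qquad x\to+\infty .
$$
Conjugation by a smooth nonvanishing function replaces $V_\pm$ by its mean on each curve. Thus $R_\pm=(\lambda\mp D_s-V_\pm)^{-1}$ exist and are bounded uniformly in $x$.

**Lemma 5.1.** *For fixed $\ell$ and large $x$, $F$ is invertible and $\lambda^{-3}F^{-1}=R_++R_-+o(1)$ in norm. Moreover, $R_\pm=\Pi_\pm R_\pm\Pi_\pm+o(1)$.*

*Proof.* Put $r=\frac12(\lambda-\Lambda)^{-1}$ and $r_\pm=(\lambda\mp D_s)^{-1}$. These operators, $R_\pm$, and their adjoints are bounded and tend strongly to zero. Their products with a fixed compact operator therefore tend to zero in norm. Commutators of $\Pi_\pm$ with smooth functions are compact, so the last assertion holds for both $r_\pm$ and $R_\pm$. It follows that
$$
r=\tfrac12(r_++r_-)+o(1),\qquad I+r\Xi=(I-r_+V_+)(I-r_-V_-)+o(1).
$$
Since $(I-r_\pm V_\pm)^{-1}=I+R_\pm V_\pm$, the operator $I+r\Xi$ has a bounded inverse, and
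$$
(I+r\Xi)^{-1}r=\tfrac12(R_++R_-)+o(1).
$$

Let $\Theta=(\Lambda^{-2}-\lambda^{-2})^{-1}$. By partial fractions, each of
$$
\lambda^{-3}\Theta,\qquad \lambda^{-2}\Lambda^{-1}\Theta,\qquad \lambda^{-1}\Lambda^{-2}\Theta,\qquad \Lambda^{-3}\Theta-\Lambda^{-1}
$$
equals $r+O(1/x)$. Consequently,
$$
I+\Lambda^{-3}\Theta\,\Xi=\left(I+\Lambda^{-1}\Xi(0)\right)(I+r\Xi)+o(1).
$$
The first factor is invertible because $I+\Xi(0)\Lambda^{-1}=2\Lambda^2F(0)$ is injective. Its inverse differs from $I$ by a compact operator. The identity
$$
(2F)^{-1}=\Theta-\Theta\Lambda^{-2}\Xi\left(I+\Lambda^{-3}\Theta\,\Xi\right)^{-1}\Lambda^{-1}\Theta
$$
now gives $\lambda^{-3}(2F)^{-1}=(I+r\Xi)^{-1}r+o(1)$. ∎

For the rest of this subsection we use the equivalent norm $(\|D\|^2+\|H\|^2+\|X\|^2)^{1/2}$. We write $\widehat R(x)=\lambda^{-3}R(\omega)$ on $\mathcal H_\ell$.

**Lemma 5.2.** *There are $c_1,c_2>0$, independent of $\ell$, such that for large $|\ell|$ and all $x\geq x_0(\ell)$,*
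$$
s_{2d}(\widehat R(x))\geq e^{c_1\ell^2},\qquad s_{2d+1}(\widehat R(x))\leq c_2. \tag{5.2}
$$

*Proof.* On an arc, multiplication of $u$ and $f$ by unimodular functions reduces $(\lambda\mp D_s-V_\pm)u=f$ to
$$
u'-\ell^2gu=f,\qquad g=\pm b(\kappa-\kappa_0).
$$
The function $g$ changes from positive to negative at exactly $d$ points $\tau_j$. At each of them, $\exp(\ell^2\int_{\tau_j}^sg)$ has a strict local maximum. Fixed cutoffs with disjoint supports give a $d$-dimensional space on which $\|f\|\leq e^{-c\ell^2}\|u\|$. Thus $s_d(R_\pm)\geq e^{c\ell^2}$.

Suppose next that $u(\tau_j)=0$ for all $j$, which imposes $d$ conditions on $f$. We integrate from each $\tau_j$ to the two adjacent zeros of $g$. The propagator is at most one on these arcs, so $|u|\leq\|f\|_{L^1}$ there. On a curve without zeros of $g$, pairing the original equation with $u$ gives $\ell^2\min|g|\,\|u\|\leq\|f\|$. Hence $s_{d+1}(R_\pm)\leq c$.

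By (3.4) and Lemma 5.1,
$$
\widehat R=-\omega_*^{-2}L(\omega_*)\,\mathcal U(R_++R_-)\,\mathcal U^*N(\omega_*)+o(1).
$$
Modulo compact operators, $L^*L=I+a_1C$, $NN^*=a_2C$, and $\mathcal U^*C\mathcal U=\frac12$. The constants $a_1,a_2>0$ depend only on the material. Therefore $s_j(\widehat R)=a_3s_j(R_+\oplus R_-)+o(1)$, with $a_3>0$ independent of $\ell$. ∎

The gap in (5.2) prevents any spectral splitting of bounded norm from cutting this family of modes.

**Theorem 5.3.** *Assume (2.2), and let $\mathbf k$ lie outside the reciprocal lattice. Let $\Omega_1$ consist of smooth parallel rods, with nonconstant curvature on at least one boundary curve. The modes are complete in the three-dimensional space $\mathcal H$. Nevertheless, every grouping of the eigenvalues satisfies*
$$
\Big\|\sum_{j\leq n}P_{\mathcal I_j}\Big\|\to\infty .
$$
*For each grouping, the partial sums of (3.2) are unbounded for all $U$ in a dense $G_\delta$ subset of $\mathcal H$.*

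*Proof.* Completeness follows from Theorem 4.5(b) on each $\mathcal H_\ell$. Suppose that a subsequence $Q_n$ of the partial sum projections is bounded. The map $U\mapsto(Q_nU,U-Q_nU)$ then has condition number at most some $q\geq1$. We fix a large $\ell$ with $e^{c_1\ell^2}>q^2c_2$ and restrict all operators to $\mathcal H_\ell$.

This map conjugates $\widehat R(x)$ to the orthogonal sum of its restrictions to $\operatorname{im}Q_n$ and $\ker Q_n$. By (5.2), the modulus of this sum has no spectrum in $(qc_2,\ e^{c_1\ell^2}/q)$. The continuous function
$$
\psi_n(x)=\big\|\widehat R(x)|_{\operatorname{im}Q_n}\big\|,\qquad x\geq x_0,
$$
therefore avoids that interval.

By completeness, $\psi_n(x_0)\to\|\widehat R(x_0)\|\geq e^{c_1\ell^2}$. For a fixed large $n$, the function $\psi_n$ thus starts above the interval. On $\operatorname{im}Q_n$ the resolvent is holomorphic at $\omega_*$, so $\psi_n(x)\to0$ as $x\to\infty$. This contradicts continuity. The last assertion follows from the Banach–Steinhaus theorem. ∎

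### 5.2. Incompleteness at an Edge

We say that $\Omega_1$ has an *edge* if, near some point, it is bounded by two smooth faces meeting along a smooth curve at an interior angle in $(0,2\pi)\setminus\{\pi\}$. For rods, this is a corner of the cross-section. The notation $O(t^{-\infty})$ means decay faster than every power as $t\to+\infty$.

We first superpose the singular solutions of [11] into a wave packet that concentrates at the edge.

**Proposition 5.4.** *If $\Omega_1$ has an edge, there is a nonzero $d\in\mathcal V$ with $\|\operatorname{curl}^{-1}e^{-itC}d\|=O(t^{-\infty})$.*

*Proof.* We use arclength $s$ on the edge and polar coordinates $(r,\theta)$ in the normal planes. After a change of $\theta$ by a smooth function of size $O(r)$, the material occupies $|\theta|<\alpha(s)/2$. The metric differs from $dr^2+r^2d\theta^2+ds^2$ by a relative error $O(r)$. With $\rho=-\log r$, the transverse Dirichlet integral has density $|\partial_\rho u|^2+|\partial_\theta u|^2$ in $(\rho,\theta)$.

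We define
$$
\Phi=\begin{cases}\dfrac{\cosh(\xi\theta)}{\cosh(\xi\alpha/2)},&|\theta|\leq\alpha/2,\\[2ex]\dfrac{\cosh(\xi(\pi-|\theta|))}{\cosh(\xi(\pi-\alpha/2))},&\alpha/2\leq|\theta|\leq\pi,\end{cases}
\qquad
\vartheta=\frac{\tanh(\xi\alpha/2)}{\tanh(\xi\alpha/2)+\tanh(\xi(\pi-\alpha/2))}.
$$
This value of $\vartheta$ makes $\Psi=(i\xi)^{-1}(\chi-\vartheta)\partial_\theta\Phi$ continuous and periodic in $\theta$. Direct differentiation gives
$$
(\chi-\vartheta)(\partial_\rho,\partial_\theta)(e^{i\xi\rho}\Phi)=(-\partial_\theta,\partial_\rho)(e^{i\xi\rho}\Psi). \tag{5.3}
$$

The function $\vartheta$ is even in $\xi$, with limits $\alpha/2\pi$ at zero and $\frac12$ at infinity. Hence there are $a>0$ and a nonzero smooth $h(\xi,s)$, with small compact support in $\xi\neq0$, such that $3a<-\partial_\xi\vartheta<4a$ on its support. We set
$$
v_t=\int h\,e^{i(\xi\rho+t\vartheta)}\Phi\,d\xi,\qquad w_t=\int h\,e^{i(\xi\rho+t\vartheta)}\Psi\,d\xi .
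$$
For $\rho\notin[2at,5at]$, integration by parts in $\xi$ shows that these functions and the derivatives used below decay faster than every power of $t+|\rho|$.

Let $\varphi$ be a smooth cutoff equal to one on $[2a,5a]$ and supported in $[a,6a]$. For large $t$ we put $u_t=\varphi(\rho/t)v_t$ and $g_t=\nabla u_t$. In the planar problem, we take $h$ independent of $s$ and multiply $v_t$ and $w_t$ by $e^{i\ell s}$.

The support of $u_t$ lies in $r\leq e^{-at}$, and the $s$-derivatives of $u_t$ and $\partial_tu_t$ are pointwise $O(t)$. These derivatives and the metric error therefore give exponentially small contributions. By Plancherel's theorem in $\rho$, $\|g_t\|$ has a positive limit and $\|\partial_tg_t\|$ is bounded. Also $g_t\rightharpoonup0$.

By (5.3), the transverse part of $\chi g_t+i\partial_tg_t$ equals $(-\partial_\theta,\partial_\rho)(\varphi w_t)$ up to $O(t^{-\infty})$. The latter field is orthogonal to transverse gradients. Hence $C'g_t+i\partial_tg_t=O(t^{-\infty})$. The limit $g=\lim e^{-itC'}g_t$ therefore exists, is nonzero, and satisfies $e^{itC'}g=g_t+O(t^{-\infty})$.

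We take $d=Wg$. If $d=0$, then (3.1) gives $e^{2\pi inC'}g=g$ for all integers $n$, which contradicts $g_t\rightharpoonup0$. Again by (3.1),
$$
e^{-itC}d=e^{-it}\Pi\chi g_t+O(t^{-\infty}).
$$
Finally, the Sobolev and Hölder inequalities give $\|\operatorname{curl}^{-1}\Pi\chi g_t\|\leq c\|g_t\|_{L^{6/5}}\leq ce^{-2at/3}$. ∎

Cook's method for wave operators turns this packet into exact states of the absorbing system.

**Theorem 5.5.** *Assume (2.2), and let $\mathbf k$ lie outside the reciprocal lattice. If the Lipschitz region $\Omega_1$ has an edge, then*
$$
\mathcal N=\{U\in\mathcal H:\ P_\omega U=0\text{ for every eigenvalue }\omega\}
$$
*is infinite-dimensional. The closed span of the modes has infinite codimension, and it omits some state $(0,H,0)$ in which $H$ is a single transverse plane wave. For parallel rods with an edge, the same statements hold on each $\mathcal H_\ell$.*

*Proof.* Let $d$ be given by Proposition 5.4. Then $e^{-itC}d\rightharpoonup0$, so the spectral measure of $d$ has no atoms. The space $\mathcal E=\{f(C)d:f\in C_c^\infty(0,1)\}$ is therefore infinite-dimensional. For $u\in\mathcal E$ we write $u_t=e^{-itC}u$. The Fourier representation of $f(C)$ gives
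$$
\|\operatorname{curl}^{-1}u_t\|=O(t^{-\infty}), \tag{5.4}
$$
uniformly for $f$ in bounded subsets of $C_c^\infty(0,1)$.

We choose an arc of $\zeta^{-1}([0,1])$ on which $\operatorname{Im}\omega^2>0$. Let $\mathcal O$ be a thin neighborhood of it with smooth boundary in the resolvent set. Let $P$ be its Riesz projection, and put $\mathcal Z=\zeta(\mathcal A|_{\operatorname{im}P})$.

By (2.7) and (2.8), $\|R(\omega)\|\leq c|\operatorname{Im}\zeta|^{-3}$ in $\mathcal O\cap\{\operatorname{Im}\zeta<0\}$. Thus $\sigma(\mathcal Z)$ lies in the closed upper half-plane. Integration over the boundary of $\mathcal O\cap\{\operatorname{Im}\zeta>-1/t\}$ gives
$$
\|e^{it\mathcal Z}\|\leq c(1+t)^3,\qquad t\geq0. \tag{5.5}
$$

Let $\varpi$ be the local inverse of $\zeta$ evaluated at $C$. For $u\in\mathcal E$ we define
$$
\mathcal Lu=\left(u,\ i\operatorname{curl}^{-1}\varpi u,\ -\chi(\mathbf M-\varpi)^{-1}\mathbf b\,u\right).
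$$
Here $(\mathbf M-\varpi)^{-1}\mathbf b$ is a column of functions of $C$ that are smooth on $(0,1)$. The electric field of $\mathcal Lu$ is $E=u-\chi C^{-1}u$, so $\Pi E=0$. Formula (2.4) then gives
$$
\mathcal A\mathcal Lu-\mathcal L\varpi u=\left(0,\ -i\operatorname{curl}^{-1}\varpi^2u,\ 0\right).
$$
We apply this identity to $(\varpi-\omega)^{-1}u_t$ and use (5.4). Uniformly on $\partial\mathcal O$, we obtain $R(\omega)\mathcal Lu_t=\mathcal L(\varpi-\omega)^{-1}u_t+O(t^{-\infty})$. Contour integration yields, up to errors $O(t^{-\infty})$,
$$
P\mathcal Lu_t=\mathcal Lu_t,\qquad \mathcal ZP\mathcal Lu_t=P\mathcal LCu_t,\qquad \mathcal AP\mathcal Lu_t=\mathcal L\varpi u_t. \tag{5.6}
$$

By (5.5) and (5.6), the derivative of $e^{it\mathcal Z}P\mathcal Lu_t$ is $e^{it\mathcal Z}O(t^{-\infty})$ and is integrable. Let $U_u$ be the limit as $t\to+\infty$. Integration from $t$ to infinity gives
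$$
e^{-it\mathcal Z}U_u=\mathcal Lu_t+O(t^{-\infty}). \tag{5.7}
$$
The first component of $\mathcal Lu_t$ has norm $\|u\|$, so the linear map $u\mapsto U_u$ is injective.

For an eigenvalue $\omega\in\mathcal O$, we have $P_\omega e^{-it\mathcal Z}U_u=e^{-it\zeta(\omega)}p(t)$, where $p$ is a polynomial with $p(0)=P_\omega U_u$. The left side tends weakly to zero by (5.7), while $|e^{-it\zeta(\omega)}|\geq1$. Hence $p=0$. For $\omega\notin\mathcal O$, we have $P_\omega P=0$. Thus $U_u\in\mathcal N$, and $\dim\mathcal N=\infty$.

By (2.5), $P_\omega^*=\mathcal JP_{-\bar\omega}\mathcal J$. The space $\mathcal J\mathcal N$ is therefore orthogonal to all modes.

Finally, $U=e^{-it\mathcal Z}U_u$ lies in $\mathcal N$. For $u\neq0$ and large $t$, (5.6) and (5.7) show that the first component of $\mathcal AU$ is nonzero. By (2.4), the magnetic field of $U$ is nonzero. Some plane wave state $(0,H,0)$ is then not orthogonal to $\mathcal JU$, and it lies outside the closed span of the modes. ∎

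## 6. Conclusion

For Lorentz laws satisfying (2.2), the only obstruction to a convergent grouped Bloch mode expansion lies at the surface plasmon frequencies. At infinity and at the material poles, one contour estimate gives unconditional convergence for every Lipschitz inclusion.

At the plasmon frequencies, the outcome depends on the geometry. The series converges for separated balls and for smooth rods at a fixed axial wave number. For smooth rods with nonconstant boundary curvature, the three-dimensional modes are complete, but no grouping converges for all fields. With an edge, some nonzero fields have no modal components, so no summation method can recover them.

These results concern the continuous problem, and they give the existence of the groups without a bound on their sizes. Convergence of the plasmon part remains open for other smooth three-dimensional interfaces, including the gyroids of [1].
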